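# On Scheduling Rules that Make Propositional Termination Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

In the priority model of Ferrucci, Pacini and Sessa, the first atom of the resolvent is always rewritten, and a scheduling rule decides where the new atoms go. We ask how much computation scheduling can do by itself. One of their examples, the rule which puts new atoms in the centre, turns out to make termination undecidable for a fixed propositional program with at most one clause per atom. The same happens if new atoms are put after $\lfloor\sqrt n\rfloor$ or $\lfloor\log_2(n+1)\rfloor$ of the $n$ old ones. More generally, let each body atom be put after $\min(n,\lfloor g(n)\rfloor)$ old atoms, with $g$ taken from a fixed finite set of nonnegative concave functions. We prove that termination of function free programs is decidable if and only if each of these positions is either bounded or always the end of the resolvent. For stack-queue rules and propositional programs, polynomial time suffices. Then we show that, for every computable state scheduling rule, it is decidable whether all derivations of a goal in a propositional program are finite when redundancy elimination is allowed. Hence every computable state rule which tolerates redundancy elimination has a decidable propositional termination problem.

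## 1 Introduction

Termination of a logic program depends on the order in which atoms are selected. Characterisations are known for the leftmost rule, for all rules, for some rule, and for several forms of dynamic scheduling; see (Pedreschi et al. 2002) for a survey. These properties are undecidable in general, because terms can store the data of a machine (Tärnlund 1977). A propositional program has no terms, and its atoms have no shared variables through which to communicate.

Ferrucci et al. (2001) describe the order of selection by *scheduling rules*. The resolvent is ordered, its first atom is rewritten, and the rule positions the new atoms among the old ones. Their purpose is to understand when the redundancy elimination of (Ferrucci et al. 1995) preserves termination and loop check completeness. They prove such tolerance for *stack-queue* rules, which put each new atom at one of the two ends. Two other rules serve them as counterexamples. One puts some new atoms after the first old atom, and the other puts all new atoms in the centre.

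This paper asks what computational power is hidden in the choice of position. For arbitrary computable rules the question is of little interest, since the rule could itself run a machine. The centre rule, however, never looks at an atom and only halves a length. Nevertheless, we show that under this rule a propositional program simulates a universal counter machine.

The closest earlier models come from formal language theory. Tag systems read a word at the front and append to its end, and their halting problem is undecidable (Minsky 1961). Their power comes from deleting letters without applying their productions, which an SLD step cannot do. Grammars which combine stack and queue rewriting were studied by Cherubini et al. (1990), and they correspond to the stack-queue case. We know of no earlier undecidability result for propositional programs under a rule which depends only on the length of the resolvent.

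In Section 2 we describe positions by functions of that length, called *places*, and introduce the family of *concave* places. It contains the front, the end, and the positions used in both counterexamples above. In Section 3 we prove that termination of function free programs is decidable for any finite set consisting of bounded concave places and the end. In Section 4 we prove that every other concave place makes termination undecidable, already for one propositional program. This holds however slowly the place moves away from the front. The two results give the dichotomy of Theorem 4.2.

In Section 5 we return to redundancy elimination. If duplicate atoms may be removed, finiteness of all derivations of a propositional goal becomes decidable for every computable state rule. The argument is borrowed from the theory of lossy channel systems (Abdulla and Jonsson 1996; Finkel and Schnoebelen 2001). It follows that a computable tolerant rule cannot have the power found in Section 4, even if it inspects the atoms.

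## 2 Places and scheduling rules

Standard notions of Logic Programming are as in (Lloyd 1987). Programs are finite and definite. Numbered references to (Ferrucci et al. 2001) follow the arXiv version.

### 2.1 Goals, rules and termination

Only the order of priorities matters here, so goals and clause bodies are written as words of atoms. The length of $W$ is $|W|$, and $W^k$ denotes $k$ copies of $W$.

In the propositional case, a *state scheduling rule* is a function which, given a goal $aK$ and a clause $a\leftarrow B$, returns an interleaving of $K$ and $B$. This is the new resolvent. The atoms of $K$ are *old* and those of $B$ are *new*. A derivation stops when the resolvent is empty or no clause applies to its first atom. A goal *terminates* if all its derivations are finite. A propositional program is *deterministic* if it has at most one clause for each atom.

**Definition 2.1 (places and annotations).** A *place* is a function $f:\mathbb N\to\mathbb N$ with $f(n)\le n$ for all $n$. Given a set $\Phi$ of places, a *$\Phi$-annotation* of a clause $a\leftarrow b_1\cdots b_m$ is a sequence $f_1\le\dots\le f_m$ of members of $\Phi$, ordered pointwise. When the annotated clause is applied in the presence of $n$ old atoms, $b_i$ is put after exactly $f_i(n)$ of them. The new atoms keep their order.

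This definition also applies to clauses with variables, the mgu being applied as usual. The rule which gives the place $f$ to every body atom is denoted by $S_f$.

The *stack place* is $f(n)=0$ and the *queue place* is $f(n)=n$. Annotations by these two places give exactly the stack-queue rules. The centre rule of (Ferrucci et al. 2001, Example 4.1) is $S_f$ with $f(n)=\lfloor n/2\rfloor$. The rule in their Example 6.3 uses the stack place and the place $\min(n,1)$.

Positions given by annotations do not depend on arguments. This yields the following property, whose proof is in the Appendix.

**Property 2.1 (grounding).** *Let $P$ be an annotated function free program and $G$ a function free goal. Form ground instances over their constants, adding one constant if there is none, and let instances of clauses inherit their annotations. Then $G$ terminates in $P$ if and only if every ground instance of $G$ terminates in the ground program.*

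### 2.2 Concave places

**Definition 2.2 (concave places).** A place is *concave* if it has the form $f(n)=\min(n,\lfloor g(n)\rfloor)$, where $g:\mathbb N\to[0,\infty)$ has nonincreasing increments.

Examples are the four places above, $\lfloor\alpha n\rfloor$ for any real $0<\alpha<1$, $\lfloor\sqrt n\rfloor$ and $\lfloor\log_2(n+1)\rfloor$. Our undecidability proof will need only the following features of a place.

**Definition 2.3 (drifting places).** A place $f$ is *drifting*, with *parameter* $d\ge2$, if it is unbounded and there is $n_0$ such that, for all $n\ge n_0$:

i) $f(n+1)-f(n)\in\{0,1\}$,

ii) $f(n+d)-f(n)\le d-1$.

The next property is also proven in the Appendix.

**Property 2.2 (kinds of concave places).** *A concave place is eventually constant, or is the queue place, or is drifting.*

## 3 Bounded places and the queue place

An infinite derivation either selects every atom occurrence sooner or later, or leaves some occurrence waiting for ever. Derivations of the first kind are called *fair*, and we treat them first.

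Given a propositional program, let $\Gamma$ be the greatest set of atoms such that every member is the head of a clause with body in $\Gamma^*$. Draw an arc from $a$ to $b$ whenever $b$ occurs in such a body for $a$. A goal is *perpetual* if all its atoms belong to $\Gamma$ and one of them begins an infinite path. This can be tested in polynomial time.

The following property is a propositional form of the known fact that fair rules terminate whenever some rule does (Ruggieri 2001).

**Property 3.1 (perpetual goals).** *A propositional goal with a fair infinite derivation is perpetual. A perpetual goal has an infinite derivation, however new atoms are positioned.*

*Proof.* Every atom in a fair infinite derivation is rewritten by a clause whose body atoms also occur in the derivation. So all these atoms belong to $\Gamma$. Their occurrences form an infinite, finitely branching forest with finitely many roots, which has an infinite path by König's lemma.

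Conversely, take a perpetual goal and mark an occurrence which begins an infinite path. If this occurrence is first, apply a clause which gives the first arc of the path. Otherwise apply any clause for the first atom with body in $\Gamma^*$. The resolvent is again perpetual. $\square$

### 3.1 Decidability of termination

With bounded places and the queue place, the part of the resolvent which precedes a waiting atom behaves as a pushdown store. We use the fact that it is decidable whether a pushdown system has an infinite run from a given configuration (Bouajjani et al. 1997).

**Theorem 3.1 (decidability).** *Let $\Phi$ be a finite set of places, each of which is eventually constant or is the queue place. Then termination of function free goals in $\Phi$-annotated function free programs is decidable.*

*Proof.* By Property 2.1 we may suppose that the program and the goal $G$ are propositional. Grounding may produce one clause with several annotations, which we treat as different clauses. Choose $\kappa\ge1$ such that every eventually constant $f\in\Phi$ satisfies $f(n)=f(\min(n,\kappa))$. Then $f(n)\le\kappa$ for these places.

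Call a pair $(Y,Z)$ of nonempty goals *starving* if $YZ$ has an infinite derivation which never selects the first occurrence $x$ of $Z$. We show that this is decidable.

Write each later resolvent again as $YZ$, with $Z$ beginning at $x$. In a step with $Y$ nonempty, the number of old atoms is $n=|Y|-1+|Z|$. A new atom with place $f$ goes before $x$ exactly when $f(n)\le|Y|-1$. This never holds for the queue place. For the other places, both $f(n)$ and the outcome of the comparison are determined by $\min(|Y|-1,\kappa)$ and $\min(|Z|,\kappa)$.

Thus a step inspects and replaces only the first $\kappa+1$ atoms of $Y$, or all of $Y$ if it is shorter, and updates $\min(|Z|,\kappa)$. This defines a pushdown system with store $Y$, followed by a bottom marker, and control state $\min(|Z|,\kappa)$. It stops when $Y$ is empty. Its infinite runs are exactly the derivations which make the pair starving.

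By Property 3.1, $G$ has an infinite derivation if and only if it is perpetual or some resolvent reachable from it splits into a starving pair. So non-termination is semidecidable. Termination is semidecidable too, since by König's lemma it means that the derivation tree is finite. Running the two procedures together decides the problem. $\square$

### 3.2 Stack-queue rules

For stack-queue rules the search can be replaced by a short iteration. A *lap* from a goal $W$ rewrites the atoms of $W$ and, recursively, the atoms which these steps put in the stack place. Completed laps are the queued derivations of (Ferrucci et al. 2001, Section 5.2).

**Theorem 3.2 (stack-queue termination).** *Given a propositional program with a stack-queue annotation and a goal $G$, termination of $G$ is decidable in polynomial time.*

*Proof.* Let $\Sigma$ be the set of atoms and $\sigma=|\Sigma|$. For a clause with head $a$, stacked part $b_1\cdots b_m$ and queued part $Q$, take the context free production
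$$X_a\to Q\,X_{b_1}\cdots X_{b_m}.$$
Let $L_a$ be the language generated by $X_a$. The possible results of a completed lap from $a_1\cdots a_n$ are the words of $L_{a_1}\cdots L_{a_n}$.

For the same clause, draw an arc from $a$ to $b_i$ if $L_{b_1},\dots,L_{b_{i-1}}$ are nonempty. The atom $a$ has an infinite lap exactly when it begins an infinite path in this graph. Let $D_0$ be the set of such atoms, put $A_0=\Sigma$, and define
$$A_{j+1}=\{a: L_a\cap A_j^*\ne\varnothing\},\qquad D_{j+1}=\{a: L_a\cap A_{j+1}^*D_jA_j^*\ne\varnothing\}.$$
Each iteration takes polynomial time, since it consists of emptiness tests for intersections of context free languages with languages of automata with at most two states.

A goal has an infinite lap exactly when it belongs to $A_1^*D_0A_0^*$. A completed lap can lead from a goal into $A_{j+1}^*D_jA_j^*$ exactly when the goal belongs to $A_{j+2}^*D_{j+1}A_{j+1}^*$. Hence $G$ can complete $j$ laps and then enter an infinite one if and only if
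$$G\in A_{j+1}^*D_jA_j^*.\tag{1}$$

The sets $A_j$ decrease, so they are constant for $j\ge\sigma$. From then on, $D_{j+1}$ is the set of predecessors of $D_j$ in a fixed graph on $\Sigma$. An atom lying in some $D_j$ with $j\ge\sigma$ therefore lies in one with $\sigma\le j\le2\sigma$. So it suffices to test (1) for $j\le2\sigma$.

Finally, an infinite derivation in which all laps are completed is fair. By Property 3.1, $G$ fails to terminate if and only if it is perpetual or one of these tests succeeds. $\square$

## 4 Drifting places

In Sections 4.1 to 4.4 we fix a drifting place $f$, with $d$ and $n_0$ as in Definition 2.3. Programs are deterministic and propositional, and derivations are via $S_f$.

### 4.1 Window and reserve

The *level* of a nonempty goal is its length minus one. The *window* of a goal of level $n$ consists of its first $f(n)+1$ atoms. The remaining $\rho(n)=n-f(n)$ atoms form the *reserve*. By Definition 2.3,
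$$\lfloor z/d\rfloor\le\rho(n+z)-\rho(n)\le z\qquad(n\ge n_0,\ z\ge0).\tag{2}$$

Consider a step from level $n$ to level $n'$, both at least $n_0$. Let the window be $aQ$, the reserve $Z$ and the clause $a\leftarrow B$. The new goal is $QBZ$. Since $n'\ge n-1$, we have $f(n')+1\ge f(n)=|Q|$. So the new window is $QO$ and the new reserve is $Z'$, where
$$OZ'=BZ,\qquad |O|=1+f(n')-f(n)\le\max(1,|B|).\tag{3}$$
We call $O$ the *output* of the selected atom. Iterating (3) shows that the window works as a queue.

**Property 4.1 (window discipline).** *Let the window be $WQ$, and suppose that the next $|W|$ steps lead from level $n$ to level $n'$ through levels which are all at least $n_0$. These steps select the atoms of $W$ in order and leave the window $QO$, where $O$ is the concatenation of their outputs. Moreover $|O|-|W|=f(n')-f(n)$, so that $|O|\ge|W|$ if $n'\ge n$.*

Our programs have a single fact, $r\leftarrow$. An atom is *idle* if its body has length one, and is an *emitter* if its body is longer. How much of the body of an emitter enters the window depends on the facts which follow the emitter. This is the only means of communication we need.

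**Example 4.1.** Take the centre rule and the clauses $a\leftarrow uuh$, $u\leftarrow u$ and $r\leftarrow$, with no clause for $h$. Separating window and reserve by a semicolon, we have
$$arr\,;hh\ \to\ rruu\,;hhh\ \to\ ruu\,;hhh\ \to\ uuh\,;hh.$$
The whole body has entered the window, and the derivation fails after two more steps. On the other hand,
$$auu\,;hh\ \to\ uuuu\,;hhh\ \to\ uuuu\,;hhh\ \to\ \cdots$$
is infinite, since the last body atom stays in the reserve. $\square$

**Definition 4.1 (blocks).** A *block* is a word $aY$, where $a$ is an emitter with body $B$, and $Y$ consists of idle atoms and of $g\le|B|-1$ occurrences of $r$, in any order. Its *surplus* is $z=|B|-1-g$.

**Lemma 4.1 (block lemma).** *Let the window of a goal of level $n\ge n_0$ begin with a block as above. While the block is processed the level stays at least $n$, and it ends at $n+z$. Each idle atom outputs its body. The outputs of $a$ and of the occurrences of $r$, taken together in order, form $B$ without its last $k$ atoms, where*
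$$\lfloor z/d\rfloor\le k\le z.$$

*Proof.* The emitter raises the level by $|B|-1$, each $r$ lowers it by one, and idle atoms do not change it. By (3), an idle atom outputs its body and leaves the reserve unchanged.

Let $Z$ and $Z'$ be the initial and final reserves, and let $O$ be the concatenation of the outputs of $a$ and of the facts. By (3), $OZ'=BZ$. So $O$ is $B$ without its last $k=|Z'|-|Z|=\rho(n+z)-\rho(n)$ atoms, and (2) applies. $\square$

In particular, at least $g+1$ atoms of $B$ are output. The lemma also applies to an emitter on its own, which is a block with $g=0$. Every word processed below will consist of blocks, possibly preceded by idle atoms. So the level never falls below $n_0$, and Property 4.1 applies to every factor of such a word.

### 4.2 Pebble machines

The data of the simulation will be kept in the window. The window grows without bound, but Definition 2.3 does not say when it grows or which atoms receive the additional room. We therefore use a machine whose memory is supplied from outside, at unpredictable times.

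**Definition 4.2 (pebble machines).** A *pebble machine* has three boxes, indexed by $\mathbb Z_3$, and finitely many states. Each state has a *phase* in $\mathbb Z_3$, and some states are *halting*. A non-halting state $q$ of phase $j$ has a *target* $y(q)\in\mathbb Z_3$ and two successors $q^+,q^-$ of phase $j+1$. A *move* from $q$ has two parts:

i) if box $j$ is nonempty, one pebble passes from box $j$ to box $y(q)$ and the state becomes $q^+$; otherwise the state becomes $q^-$;

ii) an arbitrary finite number of pebbles, possibly none, is supplied to box 0.

A run is *fed* if it reaches a halting state or infinitely many pebbles are supplied during it.

We use the universality of two-counter machines in the following form (Minsky 1967, Chapter 14). There is a deterministic machine with counters 1 and 2 for which
$$\mathcal H=\{x:\text{the machine halts from the counter values }(x,0)\}$$
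is a many-one complete recursively enumerable set. Its instructions are increments, decrements with a test for zero, and halt.

**Lemma 4.2 (pebble machine lemma).** *There is a pebble machine with a state $q_0$ of phase 0 such that a fed run starting in $q_0$, with $x$ pebbles in box 1 and none elsewhere, halts if and only if $x\in\mathcal H$.*

*Proof.* Take a state $(\ell,j)$ of phase $j$ for each instruction $\ell$ and each $j\in\mathbb Z_3$.

- If $\ell$ increments counter $i$ and goes to $\ell'$, then $q=(\ell,0)$ has target $i$, with $q^+=(\ell',1)$ and $q^-=(\ell,1)$.
- If $\ell$ decrements counter $i$ and goes to $\ell'$, or goes to $\ell''$ when the counter is zero, then $q=(\ell,i)$ has target 0, with $q^+=(\ell',i+1)$ and $q^-=(\ell'',i+1)$.
- If $\ell$ is the halt instruction, its states are halting.
- Every other state $(\ell,j)$ has target $j$, and both its successors are $(\ell,j+1)$.

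Boxes 1 and 2 follow the two counters. The only possible unbounded delay comes from an increment, which is retried while box 0 is empty. In a fed run it eventually succeeds. $\square$

### 4.3 The simulating program

Fix the machine of Lemma 4.2. Its configurations will be written with three kinds of *letters*:

- the states;
- the *pebbles* $p_{i,j}$, of phase $j$, which stand for pebbles in box $i$;
- the *seeds* $s_j$, of phase $j$, which stand for pebbles about to be supplied.

The non-halting states and the pebbles $p_{j,j}$ are *active*. The other pebbles and the seeds are *passive*.

Arrange the letters of a configuration of phase $j$ in a ring. A move can then be made by local changes. A passive letter $b$ becomes $b'$, where
$$p_{i,j}'=p_{i,j+1},\qquad s_j'=p_{0,j+1}.$$
An active letter $b$ becomes $\delta(a,b)$, where $a$ is the preceding active letter in the ring and
$$\begin{aligned}
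\delta(q,p_{j,j})&=p_{y(q),j+1}, &\qquad \delta(p_{j,j},q)&=q^+,\\
\delta(p_{j,j},p_{j,j})&=p_{j,j+1}, & \delta(q,q)&=q^-.
\end{aligned}\tag{4}$$
Indeed, if box $j$ is empty, the state $q$ is its own predecessor. Otherwise exactly one active pebble has $q$ as its predecessor, and that pebble goes to the target box.

To compute $\delta(a,b)$, the letter $a$ emits a table, and $b$ provides a number of facts which is characteristic of $b$. The last entry of the table to enter the window then identifies both letters. A further pass keeps the result of that entry only.

Let $\nu$ be the number of active letters. Assign to the active letters $b$ distinct numbers $z_b$ from $2d,(2d)^2,\dots,(2d)^\nu$. The integer intervals $I_b=[z_b/d,\,z_b]$ are pairwise disjoint. Put
$$J=(2d)^\nu+1,\qquad M=dJ+1,\qquad V=M+d,\qquad L=2M(d+1).$$

The basic atoms of the program are:

- the fact $r$ and the letters;
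- an atom $\hat b$ for each state or pebble $b$;
- a *sender* $e_a$ and *entries* $t_{a,0},\dots,t_{a,J-1}$ for each active letter $a$.

Each basic atom $u=\partial^0u$ has delayed copies $\partial^ku$, for $1\le k\le4$. They are idle, with clauses $\partial^ku\leftarrow\partial^{k-1}u$. We write $r_k$ for $\partial^kr$, and $\partial W$ for the word $W$ with every atom delayed once more. We also put
$$[b]=\hat b\ \text{ for a state } b,\qquad [b]=\partial\hat b\ \text{ for a pebble } b.$$
The *receiver* of an active letter $b$ is the following word of length $V$:
$$R_b=r^{M-1-z_b}\;e_b\;r_3^{\,z_b}\;r_1^{\,d}.$$

Besides $r\leftarrow$ and the delay clauses, the program $P_d$ has the following clauses.

| | Clause | Range |
|---|---|---|
| (c1) | $q\leftarrow(\partial R_q)\;e_q\;r_3^{V-1}$ | non-halting states $q$ |
| (c2) | $b\leftarrow R_b\;r_3^{V}$ | active pebbles $b$ |
| (c3) | $b\leftarrow r_3^{V-1}\;\partial^2[b']\;r_3^{V}$ | passive pebbles $b$ |
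| (c4) | $b\leftarrow\partial^2[b']\;r_3^{2V-1}$ | seeds $b$ |
| (c5) | $e_a\leftarrow r_2^{M-J}\;t_{a,J-1}\cdots t_{a,1}\,t_{a,0}$ | active letters $a$ |
| (c6) | $t_{a,k}\leftarrow r_1^{d}\;[\delta(a,b)]$ | $k\in I_b$, with $\delta(a,b)$ defined by (4) |
| (c7) | $t_{a,k}\leftarrow r_1^{d+1}$ | all other entries |
| (c8) | $\hat b\leftarrow b\,r^{2V-1}\,(s_j\,r^{2V-1})^{L}$ | states and pebbles $b$ of phase $j$ |
| (c9) | $l\leftarrow l$ | one further atom $l$ |

The program is deterministic, and it depends on $f$ only through $d$. Halting states have no clause. The bodies in (c1)–(c4) have length $2V$, those in (c5) have length $M$, and those in (c6) and (c7) have length $d+1$. Clause (c8) turns any spare room in the window into seeds. Clause (c9) is used only in Section 4.5.

**Definition 4.3 (codes).** A *code* is a goal of level at least $n_0$ whose window has the form
$$b_0r^{w_0-1}\;b_1r^{w_1-1}\cdots b_Nr^{w_N-1},$$
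where $b_0$ is a state, $b_1,\dots,b_N$ are pebbles or seeds with the phase of $b_0$, and:

i) $1\le w_i\le2V$ for every $i$;

ii) $w_0\ge V+1$, and $w_i\ge V$ if $b_i$ is a pebble;

iii) $w_i=2V$ if $i<N$ and $b_{i+1}$ is a seed.

The words $b_ir^{w_i-1}$ are its *cells*. The code *represents* the configuration given by its state and its pebbles. Seeds are not counted, and the reserve is arbitrary.

### 4.4 Simulation of a move

**Lemma 4.3 (simulation lemma).** *From a code with a non-halting state, the derivation in $P_d$ reaches a code of strictly greater level. The new code represents the result of one move, in which one pebble is supplied for each seed of the old code.*

*Proof.* Use the notation of Definition 4.3, and put $q=b_0=b_{N+1}$. We follow five passes over the window.

*First pass (the letters are unfolded).* Each cell is a block, by condition i). By Lemma 4.1, the $i$-th cell outputs a prefix of the body of $b_i$ of length at least $w_i$. By condition ii), this prefix can be written $H_iT_i$ as follows:

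| $b_i$ | $H_i$ | $T_i$ belongs to |
|---|---|---|
| the state $q$ | $\partial R_q$ | $e_q\,r_3^*$ |
| active pebble | $R_{b_i}$ | $r_3^*$ |
| passive pebble | $r_3^{V-1}\,\partial^2[b_i']$ | $r_3^*$ |
| seed | $\partial^2[b_i']$ | $r_3^*$ |

The window is now $H_0T_0\cdots H_NT_N$. We include in this pass the next $V$ steps. They process the idle atoms of $H_0$ and append $R_q$. Putting $H_{N+1}=R_q$, we obtain the window
$$F_0F_1\cdots F_N,\qquad\text{where }F_i=T_iH_{i+1}.$$
We call $F_i$, and its outputs in the next two passes, the $i$-th *segment*.

If $b_{i+1}$ is a seed, condition iii) gives $|H_iT_i|=2V$, so $|T_i|\ge V$ and $|F_i|\ge V+1$. Otherwise $|H_{i+1}|=V$. Since $T_0$ is nonempty, we get in all cases
$$V\le|F_i|\le3V,\qquad |F_0|\ge V+1.\tag{5}$$

*Second pass (the tables are sent).* The emitters in the window are the initial $e_q$ and the sender inside each receiver. Every occurrence of $r$ lies at the beginning of a receiver. Cut the window before each sender.

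Let $a$ and $b$ be consecutive active letters in $b_0,\dots,b_{N+1}$. The piece which starts at the sender of $a$ contains exactly the $M-1-z_b$ facts of the following receiver $R_b$. So it is a block of surplus $z_b$. The last piece starts inside the final $R_q$ and is a block of surplus $M-1$.

A sender on its own is a block of surplus $M-1=dJ$. By Lemma 4.1, its own output misses at least the last $J$ atoms of its body, and so contains only copies of $r_2$.

Now apply Lemma 4.1 to the whole block of surplus $z_b$. The sender and the facts together output the body of $e_a$ without its last $k$ atoms, for some $k\in I_b$. Since $k\le J-1$, this word ends with $t_{a,k}$. All its entries are output by the facts of $R_b$. Therefore the output of $F_i$, with $b=b_{i+1}$, has the form
$$\begin{cases}
r_2^*\;t_{a,J-1}\cdots t_{a,k}\;r_2^*\;r^d,\quad k\in I_b, & \text{if $b$ is active, with active predecessor $a$},\\[2pt]
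r_2^*\;\partial[b'], & \text{if $b$ is passive}.
\end{cases}\tag{6}$$

If $F_i$ contains facts, it contains $M-1-z_b$ of them together with the sender $e_b$, which raises the level by $M-1$. So the level after processing $F_i$ is at least the level before. By Property 4.1, no segment becomes shorter. By (3), its length is multiplied by at most $M$.

*Third pass (the last entry is kept).* The emitters are now the entries. An entry on its own is a block of surplus $d$. So its own output misses the last atom of its body, and contains only copies of $r_1$.

In the first case of (6), the final part $t_{a,k}\,r_2^*\,r^d$ is a block of surplus 0. Hence the whole body of $t_{a,k}$ is output. By (c6), its last atom is $[\delta(a,b)]$. This atom is output by one of the final $d$ facts, so it follows the outputs of all idle atoms of the segment.

Thus, in both cases of (6), the $i$-th segment becomes
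$$r_1^{\,v_i-1}\,[c_{i+1}],$$
where $c_{i+1}$ is $\delta(a,b_{i+1})$ or $b_{i+1}'$, respectively. Here $c_1,\dots,c_N$ are pebbles and $c_{N+1}$ is a state. As explained after (4), these letters describe the result of one move, with every old seed turned into a pebble of box 0.

A segment which contains facts in this pass contains $d$ of them and at least one entry, which raises the level by $d$. So again no segment becomes shorter, and its length is multiplied by at most $d+1$. With (5), this gives
$$V\le v_i\le3VM(d+1),\qquad v_0\ge V+1.\tag{7}$$

*Fourth pass (the state returns to the front).* Every atom of the window is idle except the last, which is $\hat c_{N+1}$. After the idle atoms are processed, the window is
$$\hat c_{N+1}\,r^{v_0-1}\;\;\hat c_1\,r^{v_1-1}\;\cdots\;\hat c_N\,r^{v_N-1}.$$

*Fifth pass (spare room is divided).* The bodies in (c8) have length $2V(L+1)$, which exceeds every $v_i$ by (7). So each word $\hat c\,r^{v_i-1}$ above is a block. It outputs a prefix, of length at least $v_i$, of
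$$c\,r^{2V-1}\,(s_j\,r^{2V-1})^L,$$
where $j$ is the new phase.

Every resulting cell has length at most $2V$, and every seed is preceded by a cell of length exactly $2V$. The cell of $c$ has length at least $\min(v_i,2V)$. By (7), all conditions of Definition 4.3 hold.

Finally, no block or idle atom has lowered the level, and the blocks of the second pass have raised it. $\square$

### 4.5 Undecidability and the dichotomy

**Theorem 4.1 (undecidability).** *Let $f$ be a drifting place with parameter $d$. The set $\mathcal T$ of goals which terminate via $S_f$ in the deterministic propositional program $P_d$ is undecidable. If $f$ is computable, $\mathcal T$ is a many-one complete recursively enumerable set.*

*Proof.* Given $x$, let
$$G_x=q_0\,r^{2V-1}\,(p_{1,0}\,r^{2V-1})^x\,(s_0\,r^{2V-1})^m.$$
Here $m$ is the least number for which the level $n$ of $G_x$ satisfies $n\ge n_0$ and $f(n)+1\ge2V(x+1)$. It exists because $f$ is unbounded and eventually nondecreasing. The window contains the first $x+1$ cells in full, so $G_x$ is a code for the initial configuration of Lemma 4.2.

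By Lemma 4.3, the derivation of $G_x$ passes through codes which represent a run of the pebble machine. If the run halts, the first atom of the last code has no clause, and the derivation is finite.

Otherwise the derivation is infinite and the levels of the codes tend to infinity. So do the lengths of their windows and, since cells have length at most $2V$, the numbers of their cells. Additional cells arise only as seeds, and each seed is supplied as a pebble in the next move. Hence infinitely many pebbles are supplied.

The run is therefore fed in both cases, and Lemma 4.2 gives
$$G_x\in\mathcal T\iff x\in\mathcal H.\tag{8}$$
If $f$ is computable, then $G_x$ is computable from $x$ and $\mathcal T$ is recursively enumerable. This proves the second assertion.

For arbitrary $f$, let $h$ be a halting state and consider the goal $l^kh^{n+1-k}$, where $0\le k\le n$. If $k>f(n)$, clause (c9) reproduces this goal for ever. If $k\le f(n)$, every new $l$ is put behind the first $h$, and the derivation fails after $k$ steps. So $f(n)$ is the greatest $k\le n$ for which this goal terminates. If $\mathcal T$ were decidable, $f$ would be computable, and (8) would decide $\mathcal H$. $\square$

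In particular, the single program $P_2$ has an undecidable termination problem under each of the places $\lfloor n/2\rfloor$, $\lfloor\sqrt n\rfloor$ and $\lfloor\log_2(n+1)\rfloor$.

**Theorem 4.2 (dichotomy).** *For a finite set $\Phi$ of concave places, the following are equivalent:*

i) *every member of $\Phi$ is bounded or is the queue place;*

ii) *termination of function free goals in $\Phi$-annotated function free programs is decidable;*

iii) *every $\Phi$-annotated deterministic propositional program has a decidable set of terminating goals.*

*Proof.* By Property 2.2, a bounded concave place is eventually constant. So i) implies ii) by Theorem 3.1, and ii) clearly implies iii). If i) fails, $\Phi$ contains a drifting place $f$ by Property 2.2. Giving the place $f$ to all body atoms of $P_d$ contradicts iii), by Theorem 4.1. $\square$

## 5 Redundancy elimination and decidability

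We now consider arbitrary state scheduling rules, which may inspect the whole resolvent and the applied clause. Such a rule is *computable* if the new resolvent is a computable function of these two.

For propositional goals, the priority reduction of (Ferrucci et al. 2001, Definition 6.1) merges equal atoms at the earliest of their positions. Thus $G\gg N$ means that $N$ is obtained from $G$ by deleting some occurrences, possibly none, which are not the first occurrence of their atom. This relation is reflexive and transitive. A *reduced derivation* (p-RSLD derivation) has the form
$$G_0\gg N_0\to G_1\gg N_1\to\cdots.$$
The reductions are chosen freely, so ordinary derivations are a special case.

Call a rule *propositionally tolerant* if, in every propositional program, a terminating goal has only finite reduced derivations. Every rule which is tolerant in the sense of Ferrucci et al. has this property.

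We use Higman's lemma: in any infinite sequence of words over a finite alphabet, some word is a subsequence of a later one (Higman 1952).

**Lemma 5.1.** *In any infinite sequence $N_0,N_1,\dots$ of goals over a finite set of propositional atoms, there are $i<j$ with $N_j\gg N_i$.*

*Proof.* Pass to an infinite subsequence whose goals all contain the same set of atoms. In each goal, mark the first occurrence of every atom. By Higman's lemma, some marked goal $N_i$ is a subsequence of a later marked goal $N_j$. They have the same number of marks, so no first occurrence of $N_j$ is deleted. $\square$

The next proof is the finite tree construction for well-structured systems (Finkel and Schnoebelen 2001), with reduction in the role of message loss.

**Theorem 5.1 (reduced termination).** *Let $S$ be a computable state scheduling rule. Given a propositional program and a goal, it is decidable whether all reduced derivations of the goal via $S$ are finite.*

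*Proof.* Develop the finitely branching tree of reduced derivations. Cut a branch as soon as $N_j\gg N_i$ for two of its reduced resolvents with $i<j$. By Lemma 5.1 and König's lemma, the resulting tree is finite, and it can be computed.

If no branch was cut, all reduced derivations are finite. If a branch was cut, then $G_j\gg N_j\gg N_i$, so $G_j$ can be reduced directly to $N_i$. Since $S$ is a state rule, the steps from $N_i$ to $G_j$ can be repeated for ever. $\square$

**Theorem 5.2 (tolerance implies decidability).** *If a computable state scheduling rule is propositionally tolerant, termination of goals in propositional programs via that rule is decidable.*

*Proof.* For such a rule, a goal terminates if and only if all its reduced derivations are finite. Apply Theorem 5.1. $\square$

For a computable drifting place, it follows that the loss of termination can be neither predicted nor avoided by passing to an equivalent computable rule.

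**Theorem 5.3 (loss of termination).** *Let $f$ be a computable drifting place with parameter $d$, and consider the program $P_d$.*

i) *The set of goals which terminate via $S_f$, but have an infinite reduced derivation via $S_f$, is undecidable.*

ii) *No computable, propositionally tolerant state scheduling rule has the same terminating goals as $S_f$.*

*Proof.* The undecidable set $\mathcal T$ of Theorem 4.1 is the union of the set in i) and the set of goals whose reduced derivations are all finite. The latter is decidable by Theorem 5.1, which proves i). Assertion ii) follows from Theorems 4.1 and 5.2. $\square$

We close with an example which shows that Theorem 5.1 does not extend to function free programs.

**Example 5.1.** Give every atom of $P_d$ two arguments. Replace the fact by $r(x,x)\leftarrow$, and every other clause $a\leftarrow b_1\cdots b_m$ by
$$a(x_0,x_m)\leftarrow b_1(x_0,x_1),\dots,b_m(x_{m-1},x_m).$$
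Translate goals in the same way as bodies. Viewed as arcs between variables, the atoms of every nonempty resolvent form a simple directed path, since a step relabels, subdivides or contracts one arc.

The substitution of a reduction maps this path into itself. The only such map which preserves arcs is the identity, and no arc occurs twice. Hence no atom can ever be eliminated. The reduced derivations of a translated goal therefore correspond to the ordinary derivations of the original goal. By Theorem 4.1, their finiteness is undecidable for every drifting place with parameter $d$. $\square$

## 6 Conclusions

The position given to new atoms can by itself make propositional resolution universal. Among concave places the boundary is exact: bounded places and the queue place keep termination of function free programs decidable, and every other place makes it undecidable for a fixed deterministic propositional program. For computable state rules, tolerance to redundancy elimination excludes this undecidability in the propositional case. Decidability does not imply tolerance, since the intolerant rule of (Ferrucci et al. 2001, Example 6.3) is covered by Theorem 3.1.

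Two questions remain open. We have not determined the complexity of termination when bounded places other than the stack place are mixed with the queue place. Also, our results do not cover places close to the end of the resolvent, such as $n-\lfloor\sqrt n\rfloor$, for which the lower bound in (2) fails.

## Appendix

This Appendix contains the proofs of Properties 2.1 and 2.2.

*Proof of Property 2.1.* Suppose that $G$ has an infinite derivation. Take a prefix of any length. Apply the composition of its mgu's to all its goals and renamed clauses, and replace the remaining variables by a constant. Lengths and annotations are unchanged, so this gives a ground derivation of the same length which respects the annotations. There are finitely many ground instances of $G$ and of the clauses. By König's lemma, some ground instance of $G$ has an infinite derivation.

Conversely, let a ground goal $F'$ be an instance of $F$, and consider a step from $F'$ with an instance of an annotated clause $c$. By the usual lifting argument (Lloyd 1987), $c$ applies to the first atom of $F$, and one substitution maps the resulting old and new atoms to their ground counterparts. The two steps have the same annotation and the same number of old atoms, so they use the same positions. The ground resolvent is thus an instance of the general one, as a word. By induction, an infinite derivation of a ground instance of $G$ lifts to one of $G$. $\square$

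*Proof of Property 2.2.* Let $f(n)=\min(n,\lfloor g(n)\rfloor)$. The increments of $g$ are nonincreasing, and none is negative because $g\ge0$. So $f$ is nondecreasing, and the increments of $g$ decrease to a limit $\alpha\ge0$.

If $\alpha\ge1$, then $g(n)\ge n$ for all $n$, and $f$ is the queue place. If $\alpha<1$, choose an integer $d\ge2$ with $\alpha<1-1/d$. For all large $n$ we have $g(n)\le n$ and
$$0\le g(n+1)-g(n)\le1-1/d.$$
Hence $f(n+1)-f(n)\in\{0,1\}$. Also $g(n+d)\le g(n)+d-1$, which gives $f(n+d)\le f(n)+d-1$. So $f$ is drifting if it is unbounded. Otherwise it is nondecreasing and bounded, and therefore eventually constant. $\square$

## References

Abdulla, P. A. and Jonsson, B. (1996). Verifying programs with unreliable channels. *Information and Computation* 127, 91–101.

Bouajjani, A., Esparza, J. and Maler, O. (1997). Reachability analysis of pushdown automata: application to model-checking. In *CONCUR '97*, LNCS 1243, 135–150.

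Cherubini, A., Citrini, C., Crespi Reghizzi, S. and Mandrioli, D. (1990). Breadth and depth grammars and deque automata. *International Journal of Foundations of Computer Science* 1, 219–232.

Ferrucci, F., Pacini, G. and Sessa, M. I. (1995). Redundancy elimination and loop checks for logic programs. *Information and Computation* 119, 137–153.

Ferrucci, F., Pacini, G. and Sessa, M. I. (2001). On redundancy elimination tolerant scheduling rules. *Theory and Practice of Logic Programming*. arXiv:cs/0004006.

Finkel, A. and Schnoebelen, Ph. (2001). Well-structured transition systems everywhere! *Theoretical Computer Science* 256, 63–92.

Higman, G. (1952). Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society* (3) 2, 326–336.

Lloyd, J. W. (1987). *Foundations of Logic Programming*, 2nd ed. Springer.

Minsky, M. L. (1961). Recursive unsolvability of Post's problem of "tag" and other topics in theory of Turing machines. *Annals of Mathematics* 74, 437–455.

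Minsky, M. L. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Pedreschi, D., Ruggieri, S. and Smaus, J.-G. (2002). Classes of terminating logic programs. *Theory and Practice of Logic Programming* 2, 369–418.

Ruggieri, S. (2001). ∃-Universal termination of logic programs. *Theoretical Computer Science* 254, 273–296.

Tärnlund, S.-Å. (1977). Horn clause computability. *BIT* 17, 215–226.
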